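# Multiplying the Overlaps: A Short Proof of Compositionality for Sub-Simulation Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the compositionality theorem of Schön, van Huijgevoort, Haesaert, and Soudjani. The theorem concerns networks of discrete-time uncertain systems with independent additive Gaussian mixture noise. If every subsystem is in an $(\varepsilon^i,\delta^i)$-sub-simulation relation with its nominal model over the identity relation, and equal states produce equal internal inputs, then the two networks are related with $\varepsilon=\sum_i\varepsilon^i$ and $\delta=1-\prod_i(1-\delta^i)$. The original proof completes the local couplings, proves a maximality lemma, and draws on two earlier theorems. Ours needs one change of variables, Tonelli's theorem, and the fact that a product of minima is at most the minimum of the products. The same viewpoint bounds the local error for mixtures with pairwise equal, nonsingular covariances, and corrects the formula printed for it. Finally, an example shows that, over the identity relation, $\delta$ cannot be improved as a function of the local errors alone.

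## I. Introduction

Safety-critical cyber-physical systems are usually assembled from many components, each of which is known only approximately. Think of a line of delivery trucks on a motorway. Each truck reacts to the one ahead, carries a load of uncertain mass, and is subject to its own disturbances. We may be able to certify that every truck behaves almost like its nominal model. What does this tell us about the whole line?

Approximate simulation relations answer such questions by coupling the transitions of a system with those of its model [2]. Two difficulties arise in the present setting. Firstly, a controller must be refined without knowledge of the true parameters. *Sub-simulation relations* were introduced for this purpose in [3], and they couple only part of the probability mass. Secondly, relations established for the components must carry over to the network. Schön *et al.* [1, Thm. 1] proved that sub-simulation relations do so.

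Compositionality for full couplings is due to Lavaei *et al.* [4, Thm. 4.3], and the same form of error appears for parallel labelled Markov processes in [5, Thm. 4.19]. The proof in [1], the only one known to us for sub-simulation relations, passes through full couplings. It completes each local sub-probability coupling using [6, Thm. 1] and proves that the completion adds no mass to the relation. It then multiplies the completions as in [4], returns to sub-probability couplings using [6] again, and closes by listing the mass and marginal conditions for their product.

In this work, we show that the passage through full couplings can be avoided. After a change of variables, each local coupling is the pointwise minimum of two transition densities, placed on the diagonal. The product coupling is then described by one density, from which all required conditions can be read off. The theorem and the product coupling are those of [1]. Coupling through a minimum of densities is classical [7], and the inequality we use appears for finite product distributions in Feng *et al.* [8, proof of Lem. 3.3]. Our contribution is the reduction of the theorem to this inequality. The bounds on satisfaction probabilities in [1, Thms. 2–3] are separate statements, which we neither use nor reprove.

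The remainder is arranged as follows. Sec. II introduces the models and two problems. Sec. III treats composition, and Sec. IV treats the local error. Sec. V examines both results on small examples. The theorems are proved in the appendix.

## II. Preliminaries and Problem Statement

All spaces are Polish, and all sets and maps are Borel measurable. We write $1_A$ for the indicator of $A$ and $\|\cdot\|$ for the Euclidean norm (any $\ell_p$ norm would serve for the outputs). The normal density with mean $\mu$ and covariance $\Sigma$ is $\mathcal N(\cdot\,|\,\mu,\Sigma)$. The standard scalar normal density and distribution function are $\phi$ and $\Phi$. A *kernel* is a family of measures depending measurably on a parameter. We identify $\prod_i(\hat{\mathbb X}^i\times\mathbb X^i)$ with $\prod_i\hat{\mathbb X}^i\times\prod_i\mathbb X^i$.

### A. Networks of uncertain systems

We consider $N$ subsystems
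$$
\mathbf M^i(\theta^i):\quad x^i_{t+1}=f^i(x^i_t,u^i_t;\theta^i)+w^i_t,\qquad y^i_t=h^i(x^i_t),\tag{1}
$$
with states in $\mathbb R^{n_i}$ and uncertain parameters $\theta^i\in\Theta^i$. The noises are independent across subsystems and time. Inputs and outputs are split into blocks, $u^i=[u^{i1};\dots;u^{iN}]$ and $h^i=[h^{i1};\dots;h^{iN}]$. The blocks $u^{ii}$ and $h^{ii}$ are *external*. The others are *internal*, and $u^{-i}$ collects the internal inputs.

The *nominal model* $\widehat{\mathbf M}^i$ has the form (1) with a fixed parameter $\hat\theta^i$, an output map $\hat h^i$, and an initial state $\hat x^i_0$. Hats mark nominal quantities throughout.

### B. Mixture noise

The noise $w^i_t$ has the Gaussian mixture density
$$
g^i(w\,|\,\theta^i)=\sum_{k=1}^{K^i}\pi^i_k\,\mathcal N(w\,|\,\mu^i_k,\Sigma^i_k),\qquad \Sigma^i_k\succ0,\tag{2}
$$
whose weights and means are part of $\theta^i$. As in [1], the nominal mixture has the same covariances, while its weights and means may differ.

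For a given state and input, abbreviate $f^i=f^i(x^i,u^i;\theta^i)$ and $\hat f^i=f^i(x^i,u^i;\hat\theta^i)$. The true and nominal transition densities are then
$$
p^i(z)=g^i(z-f^i\,|\,\theta^i),\qquad \hat p^i(z)=g^i(z-\hat f^i\,|\,\hat\theta^i).\tag{3}
$$

### C. Problem statement

We measure closeness by the sub-simulation relations of Def. 3 below and address two problems.

> **Problem 1:** Given a relation between each subsystem and its nominal model, establish a relation between the two networks directly from the definitions.

> **Problem 2:** Bound the error of each local relation in terms of the mixture parameters, uniformly over $\Theta^i$.

## III. Sub-Simulation Relations for Networks

We recall the definitions from [1], [3] and then state the composition theorem.

### A. gMDPs and their interconnection

A *general Markov decision process* (gMDP) is a tuple $(\mathbb X,x_0,\mathbb U,\mathbf t,h,\mathbb Y)$. It consists of a state space, an initial state, an input space, a probability kernel $\mathbf t(\cdot\,|\,x,u)$ on $\mathbb X$, an output map, and an output space. System (1) is a gMDP whose kernel has density $p^i$.

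**Definition 1 (Interconnection):** The interconnection of $\mathbf M^1,\dots,\mathbf M^N$ is the gMDP $\mathbf M$ with state $x=[x^1;\dots;x^N]$, initial state $[x^1_0;\dots;x^N_0]$, input $u=[u^{11};\dots;u^{NN}]$, output map $h=[h^{11};\dots;h^{NN}]$, and kernel
$$
\mathbf t(\cdot\,|\,x,u)=\bigotimes_{i=1}^N\mathbf t^i(\cdot\,|\,x^i,u^i).
$$
Here the internal inputs are $u^{ij}=h^{ji}(x^j)$ for $j\ne i$, and are required to be admissible.

The nominal network $\widehat{\mathbf M}$ is formed in the same way from the models $\widehat{\mathbf M}^i$.

### B. Relations between subsystems

**Definition 2 (Sub-probability coupling [3, Def. 5]):** Let $\hat\nu$ and $\nu$ be probability measures on $\hat{\mathbb X}$ and $\mathbb X$. A measure $v$ on $\hat{\mathbb X}\times\mathbb X$ is a *sub-probability coupling* of $\hat\nu$ and $\nu$ over a relation $\mathcal R$, with error $\delta\in[0,1]$, if

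- (i) $v$ is concentrated on $\mathcal R$;
- (ii) $v(A\times\mathbb X)\le\hat\nu(A)$ and $v(\hat{\mathbb X}\times B)\le\nu(B)$ for all $A,B$; and
- (iii) $v(\hat{\mathbb X}\times\mathbb X)\ge1-\delta$.

**Definition 3 (Sub-simulation relation (SSR) [1]):** Fix a relation $\mathcal R^i$ on the states, a relation on the internal inputs, and an interface $u^{ii}=\mathbf i^i(\hat x^i,x^i,\hat u^i)$. We write $\widehat{\mathbf M}^i\preceq^{\delta^i}_{\varepsilon^i}\mathbf M^i$ if there is a kernel $\boldsymbol v^i(\cdot\,|\,\hat x^i,x^i,\hat u^i,u^{-i})$ such that

- (a) $(\hat x^i_0,x^i_0)\in\mathcal R^i$;
- (b) for all $(\hat x^i,x^i)\in\mathcal R^i$, all $\hat u^i$, and all $u^{-i}$ related to $\hat u^{-i}$, the measure $\boldsymbol v^i$ is a sub-probability coupling of $\hat{\mathbf t}^i(\cdot\,|\,\hat x^i,\hat u^i)$ and $\mathbf t^i(\cdot\,|\,x^i,u^i)$ over $\mathcal R^i$ with error $\delta^i$, where $u^{ii}$ is given by the interface; and
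- (c) $\|\hat h^i(\hat x^i)-h^i(x^i)\|\le\varepsilon^i$ for all $(\hat x^i,x^i)\in\mathcal R^i$.

The same definition applies to networks, which have no internal inputs. The error $\delta^i$ may depend on the current state and input.

Following [1, Sec. III-C], we take the identity relations $\hat x^i=x^i$ and $\hat u^{-i}=u^{-i}$ and the interface $u^{ii}=\hat u^{ii}$. With the offset $\gamma^i=f^i-\hat f^i$, the local coupling of [1] is
$$
\boldsymbol v^i(A)=\int 1_A\big(\hat f^i+\gamma^i+w,\ f^i+w\big)\,\min\big\{g^i(w\,|\,\theta^i),\ g^i(w+\gamma^i\,|\,\hat\theta^i)\big\}\,dw.\tag{4}
$$
The second density is the nominal mixture with all means shifted by $-\gamma^i$. Def. 3 involves the coupling only at related arguments, so we set it to zero elsewhere.

### C. Relation between networks

The compatibility hypothesis of [1] asks that related states produce related internal inputs. For identity relations, it reads
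$$
\hat h^{ji}(x^j)=h^{ji}(x^j)\qquad\text{for all } j\ne i\text{ and all }x^j.\tag{5}
$$

**Theorem 1 (Composition of SSRs [1, Thm. 1]):** *Consider the subsystems (1)–(2) and their nominal models. Suppose that $\widehat{\mathbf M}^i\preceq^{\delta^i}_{\varepsilon^i}\mathbf M^i(\theta^i)$ for each $i$, with the identity relations, the interface $u^{ii}=\hat u^{ii}$, and the coupling (4). If (5) holds, then $\widehat{\mathbf M}\preceq^\delta_\varepsilon\mathbf M$ with the identity relation, the interface $u=\hat u$, the coupling $\boldsymbol v=\bigotimes_i\boldsymbol v^i$, and*
$$
\varepsilon=\sum_{i=1}^N\varepsilon^i,\qquad\delta=1-\prod_{i=1}^N(1-\delta^i).\tag{6}
$$

The proof in Appendix A rests on the pointwise inequality
$$
\prod_i\min\{p^i,\hat p^i\}\ \le\ \min\Big\{\prod_i p^i,\ \prod_i\hat p^i\Big\}.\tag{7}
$$
The left-hand side turns out to be the density of $\boldsymbol v$ on the diagonal. The two products on the right are the transition densities of the networks.

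The relation and the interface do not involve the unknown parameters. Local errors valid throughout $\Theta^i$ therefore give network errors valid throughout $\prod_i\Theta^i$.

**Remark 1 (Other models and relations):** The errors (6) remain valid for arbitrary gMDPs, relations, and interfaces, provided that related network states produce related internal inputs. This covers singular noise and finite abstractions. Conditions (a) and (c) follow as in Appendix A. The product $\boldsymbol v$ is a kernel, is concentrated on $\prod_i\mathcal R^i$, and has mass at least $\prod_i(1-\delta^i)$. By Def. 2(ii) and the Radon–Nikodym theorem, each marginal of $\boldsymbol v^i$ has a $[0,1]$-valued density with respect to the corresponding transition measure. The matching marginal of $\boldsymbol v$ has the product of these densities with respect to the network's transition measure, and this product again lies in $[0,1]$. This justifies directly the marginal inequalities listed at the end of the proof in [1].

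## IV. Sub-Simulation Relations for Mixture Noise

Thm. 1 takes the local errors as given. We now bound them for one subsystem and drop the index $i$. The strategy is that of [1, Thm. 4]: compare the mixtures component by component, and split each integral along a half-space as in [9]. The resulting formula differs from the one printed in [1], as explained in Sec. V-B.

For each component, let
$$
\beta_k=\mu_k-\hat\mu_k+\gamma,\qquad b_k=\big\|\Sigma_k^{-1/2}\beta_k\big\|.
$$
If $b_k\pi_k\hat\pi_k=0$, put $\omega_k=\min\{\pi_k,\hat\pi_k\}$. Otherwise, put $\ell_k=\log(\pi_k/\hat\pi_k)$ and
$$
\omega_k=\pi_k\,\Phi\Big(-\frac{b_k}2-\frac{\ell_k}{b_k}\Big)+\hat\pi_k\,\Phi\Big(-\frac{b_k}2+\frac{\ell_k}{b_k}\Big).\tag{8}
$$

**Theorem 2 (Local error):** *Let the true and nominal mixtures (2) have pairwise equal, nonsingular covariances, and let $\hat x_0=x_0$ and $\hat h=h$. Then $\widehat{\mathbf M}\preceq^\delta_0\mathbf M(\theta)$ for every $\theta\in\Theta$, with the identity relations, the identity interface, the coupling (4), and*
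$$
\delta(x,u)=\sup_{\theta\in\Theta}\Big\{1-\sum_{k=1}^K\omega_k\Big\}.\tag{9}
$$
*Moreover, the state mapping $\hat x_+=x_+-f(x,u;\hat\theta)+f(\hat x,\hat u;\hat\theta)$ is a valid control refinement in the sense of [3, Def. 7]. That is, at related arguments, the joint law of $(\hat x_+,x_+)$ that it generates dominates $\boldsymbol v$.*

## V. Case Studies

Both studies use scalar subsystems with $f^i=0$, identity outputs, zero initial states, singleton uncertainty sets, and no internal signals.

Let $v$ be any sub-probability coupling of $\hat{\mathbf t}$ and $\mathbf t$ over the identity relation, with error $\delta'$. Splitting the diagonal along a set $A$ and applying Def. 2(ii) gives
$$
1-\delta'\ \le\ \hat{\mathbf t}(A)+\mathbf t(A^c).\tag{10}
$$

### A. Rare jumps

Fix $\delta^1,\dots,\delta^N\in[0,1]$ and $L>0$. Let
$$
\begin{aligned}
p^i&=(1-\delta^i)\,\mathcal N(\cdot\,|\,0,1)+\delta^i\,\mathcal N(\cdot\,|\,L,1),\\
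\hat p^i&=(1-\delta^i)\,\mathcal N(\cdot\,|\,0,1)+\delta^i\,\mathcal N(\cdot\,|\,-L,1).
\end{aligned}
$$
The first components coincide, so Thm. 2 gives local SSRs with errors $\delta^i$.

Take $A=\{z:\max_i z^i>L/2\}$. As $L\to\infty$, we have $\hat{\mathbf t}(A)\to0$ and $\mathbf t(A^c)\to\prod_i(1-\delta^i)$. By (10), no smaller function of $\delta^1,\dots,\delta^N$ can replace $\delta$ in (6), whichever coupling over the identity relation is used.

### B. Narrow noise and unequal weights

The expression in the arXiv version of [1, Thm. 4] is obtained from (8) by replacing $b_k$ with $\|\beta_k\|$ and $\ell_k$ with $-\ell_k$. The two agree when $\Sigma_k=I$ and $\pi_k=\hat\pi_k$. In general, each replacement can lead to a false bound.

Firstly, take one component with variance $0.01$, $\mu=0.2$, and $\hat\mu=0$. The printed expression gives $\delta=1-2\Phi(-0.1)\approx0.08$. However, (10) with $A=(0.1,\infty)$ forces $\delta\ge1-2\Phi(-1)\approx0.68$, which is exactly the value of (9).

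Secondly, take unit variances, $\pi=(0.8,0.2)$, and $\hat\pi=(0.2,0.8)$, and let $\beta_1=\beta_2$ tend to zero. The printed expression tends to $-0.6$, which would require a coupling of mass greater than one. The value of (9) tends to $0.6$.

Neither example affects Thm. 1.

## VI. Conclusion

We proved the compositionality theorem of [1] by writing the local couplings as overlaps of transition densities and multiplying them. No completion of couplings or earlier compositionality result is needed. For mixtures with pairwise equal, nonsingular covariances, the same representation gave a corrected bound on the local error. Independence between subsystems enters through the product form of the transition kernel, and networks with correlated noise remain outside this argument.

## Appendix

### A. Proof of Thm. 1

*Proof.* Condition (a) of Def. 3 holds because $\hat x^i_0=x^i_0$ for each $i$. Since $h^{ii}$ is a block of $h^i$, condition (c) follows from
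$$
\|\hat h(x)-h(x)\|\le\sum_i\|\hat h^{ii}(x^i)-h^{ii}(x^i)\|\le\sum_i\varepsilon^i .
$$

For (b), fix $\hat x=x$ and $\hat u$. The interface and (5) give $\hat u^i=u^i$ for each $i$, so the two networks have transition densities $\prod_i\hat p^i(z^i)$ and $\prod_i p^i(z^i)$. As $\hat f^i+\gamma^i=f^i$, the substitution $z^i=f^i+w$ turns (4) into
$$
\boldsymbol v^i(A)=\int1_A(z^i,z^i)\,\min\{p^i(z^i),\hat p^i(z^i)\}\,dz^i.\tag{11}
$$
By Tonelli's theorem, the product of these measures is
$$
\boldsymbol v(A)=\int1_A(z,z)\,m(z)\,dz,\qquad m(z):=\prod_i\min\{p^i(z^i),\hat p^i(z^i)\}.
$$
It is a kernel, because $m$ is jointly measurable in $(x,\hat u,z)$. We now read off the conditions of Def. 2.

- (i) The measure $\boldsymbol v$ is concentrated on the diagonal.
- (ii) Both marginals have density $m$. Comparing factor by factor gives $m\le\prod_i\hat p^i$ and $m\le\prod_i p^i$.
- (iii) The mass of $\boldsymbol v$ is the product of the masses of the $\boldsymbol v^i$, hence at least $\prod_i(1-\delta^i)=1-\delta$. ∎

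### B. Proof of Thm. 2

*Proof.* Conditions (a) and (c) hold by assumption. Formula (11) uses only (3) and (4). It shows that $\boldsymbol v$ is a kernel satisfying Def. 2(i) and (ii). At related arguments the state mapping is $\hat x_+=x_+$, so its joint law has density $p\ge\min\{p,\hat p\}$ on the diagonal and dominates $\boldsymbol v$.

It remains to bound the mass. Write $p=\sum_k\pi_kp_k$ and $\hat p=\sum_k\hat\pi_k\hat p_k$, where $p_k$ and $\hat p_k$ are normal densities with covariance $\Sigma_k$ whose means differ by $\beta_k$. The analogue of (7) for sums gives
$$
\int\min\{p,\hat p\}\,dz\ \ge\ \sum_k\int\min\{\pi_kp_k,\hat\pi_k\hat p_k\}\,dz .
$$
If $b_k\pi_k\hat\pi_k=0$, the $k$th integral equals $\min\{\pi_k,\hat\pi_k\}=\omega_k$. Otherwise, an affine change of variables takes $\hat p_k$ to $\mathcal N(\cdot\,|\,0,I)$ and $p_k$ to $\mathcal N(\cdot\,|\,b_ke_1,I)$, where $e_1$ is the first unit vector. Integrating out the other coordinates leaves
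$$
\int_{\mathbb R}\min\{\pi_k\phi(s-b_k),\ \hat\pi_k\phi(s)\}\,ds .
$$
The ratio of the first entry to the second is $\exp(\ell_k+b_ks-b_k^2/2)$. It is at most one exactly when $s\le c_k:=b_k/2-\ell_k/b_k$. The integral is therefore $\pi_k\Phi(c_k-b_k)+\hat\pi_k\Phi(-c_k)=\omega_k$. Hence the mass is at least $\sum_k\omega_k\ge1-\delta(x,u)$ for every $\theta\in\Theta$. ∎
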